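# From Direct Inference to Inheritance by One Transposition

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who has statistics for a class, and much other information about one of its members, needs to know when the other information can be ignored. For the random-worlds method, the basic answer is the inheritance theorem of Bacchus, Grove, Halpern, and Koller. Suppose that an individual $c$ is known to lie in a class $\psi_0$, and that every class with statistics for a property $\varphi$ is known to contain $\psi_0$ or known to be disjoint from it. Suppose also that the symbols of $\varphi$ do not include $c$ and occur, in the knowledge base and in $\psi_0$, only as the subject of these statistics. Then bounds on the frequency of $\varphi$ in $\psi_0$ also bound the degree of belief in $\varphi(c)$, if it exists. We give a short proof for the full language, with symbols of any arity and nested statistics. One transposition shows that, given the sets defined by $\psi_0$ and $\varphi$, the individual is uniformly distributed over the first of them. The condition on $\psi_0$ is implicit in the original paper, and we show that it cannot be dropped.

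## 1 Introduction

Suppose that a doctor knows the rate of hepatitis among jaundiced patients to be about 80%, and must treat a jaundiced patient, Eric. If this is all she knows about him, a degree of belief of 0.8 is natural. This step is called *direct inference*, and the jaundiced patients are its *reference class* [Rei49]. Usually she also knows Eric's height, his occupation, and much else for which she has no hepatitis statistics. She would like Eric to *inherit* the figure 0.8 all the same.

Bacchus, Grove, Halpern, and Koller [BGHK96] derive both patterns from the *random-worlds* method, which gives equal weight to all models of the knowledge base over a large finite domain. Their account rests on two general theorems. Theorem 5.6 of their paper covers direct inference and has a short counting proof. Theorem 5.16 covers inheritance and has a considerably longer one. It is the source of their results on irrelevant information, exceptional subclasses, and the drowning problem, and it is our subject here.

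We show that the short count proves inheritance too. In direct inference, the name "Eric" can be moved from one jaundiced patient to another without disturbing the knowledge base. Once more is known about Eric, the name cannot move alone. So we let the two patients trade everything except their hepatitis status. The name and all the facts attached to it move together, while the sets of patients with jaundice and with hepatitis stay fixed. Given those two sets, Eric is therefore equally likely to be any jaundiced patient. This gives the theorem, provided that no class with hepatitis statistics splits the jaundiced patients and that hepatitis is mentioned only in those statistics.

The ingredients have clear precedents. Our count is the one used for direct inference in [BGHK96], and the idea of permuting part of the vocabulary comes from the inheritance proof in the same paper. The link between symmetry and frequencies is also familiar from the theory of exchangeability. Koller and Halpern [KH96] study irrelevance for other priors, through first-order independence and its preservation under conditioning. We need none of that theory, and we have not compared their arguments with ours in detail. Expositions of random worlds appear in [Hal03, Chapter 11] and [Hal06]. The simplest complete proof of the inheritance theorem known to us is the original one. Our contribution is a choice of what to move and what to hold fixed that makes most of its steps unnecessary.

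Section 2 describes those steps, and Section 3 gives the definitions. Section 4 contains the whole proof, in Lemma 4.1 and Theorem 4.4, followed by an extension to tuples whose class memberships and equalities are known. Section 5 discusses two problems, and Section 6 summarizes.

## 2 Reference classes and symmetry

### 2.1 The cluster argument

Let $\varphi$ be the property in the query and $\psi_0$ the reference class. The proof in [BGHK96] has five steps.

1. It divides the models into clusters by three conditions. Two models in a cluster agree on the symbols outside $\varphi$, agree on the symbols of $\varphi$ away from the reference class, and are isomorphic on the symbols of $\varphi$.
2. It shows that permuting the reference class, in the interpretation of the symbols of $\varphi$, preserves the knowledge base and the cluster.
3. It identifies each cluster with the set of all such permuted copies of one model.
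4. It deduces that, within a cluster, the part of the reference class satisfying $\varphi$ is uniformly distributed over the subsets of a fixed size.
5. It finds the probability that this random subset contains the individual, and averages over clusters.

### 2.2 Discussion

We use the symmetry of step 2 from the opposite side: we fix the symbols of $\varphi$ and move all the others. The random object is then a single element rather than a subset. To show that an element is uniformly distributed, it suffices to compare two of its positions, so one transposition is enough.

What remains is an invariance check and an average. The isomorphism classes of step 1, the orbits of step 3, and the random subsets of step 4 all disappear. Step 3 is in fact not quite correct for non-unary predicates (see Section 5.1).

## 3 The formalism

### 3.1 The language

We use the language of [BGHK96], which derives from [Bac90]. Fix a finite vocabulary of predicate, function, and constant symbols. Equality is part of the logic and does not count as a symbol.

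First-order logic is extended by *proportion terms* $\|\chi\|_{\vec x}$ and $\|\chi\mid\theta\|_{\vec x}$, which bind the variables $\vec x$. We call $\chi$ the *left side* of the second term. Sums and products of proportion terms and rational numbers can be compared by $\approx_i$ and $\preceq_i$, for $i=1,2,\ldots$. Such comparisons are formulas, and may be nested freely inside quantifiers and other proportion terms.

A *world* $W$ interprets the vocabulary over $D=\{1,\ldots,N\}$. The term $\|\chi\|_{\vec x}$ denotes the fraction of tuples that satisfy $\chi$. Given a vector $\vec\tau$ of positive tolerances, $\zeta\preceq_i\zeta'$ means $\zeta-\zeta'\le\tau_i$, and $\zeta\approx_i\zeta'$ means that this holds in both directions. In these inequalities, $\|\chi\mid\theta\|_{\vec x}$ is read as $\|\chi\wedge\theta\|_{\vec x}/\|\theta\|_{\vec x}$, and denominators are multiplied out. Thus, even when a denominator vanishes, a comparison depends on the world only through the counts in the numerators and denominators of its terms.

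The notation $\chi(\vec x)$ indicates that all free variables of $\chi$ are among $\vec x$. With $\vec\tau$ fixed, we write $\chi^W$ for the set of tuples satisfying $\chi$ in $W$, and $c^W$ for the element named by $c$.

### 3.2 Degrees of belief

A knowledge base $\mathit{KB}$ is a sentence. We write $\mathit{KB}[\vec\tau]\models\chi$ if, under the tolerances $\vec\tau$, every world satisfying $\mathit{KB}$ satisfies $\chi$. We write $\mathit{KB}\models\chi$ if this is so for all $\vec\tau$. As in [BGHK96], knowledge bases are assumed to be *eventually consistent*: for each sufficiently small $\vec\tau$, they have worlds of all sufficiently large sizes.

Among the worlds of size $N$ satisfying $\mathit{KB}$, let $\Pr_N^{\vec\tau}(\chi\mid\mathit{KB})$ be the fraction that satisfy $\chi$. The *degree of belief* $\Pr_\infty(\chi\mid\mathit{KB})$ is the common value of

$$
\lim_{\vec\tau\to\vec 0}\ \liminf_{N\to\infty}\ {\Pr}_N^{\vec\tau}(\chi\mid\mathit{KB})
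\qquad\text{and}\qquad
\lim_{\vec\tau\to\vec 0}\ \limsup_{N\to\infty}\ {\Pr}_N^{\vec\tau}(\chi\mid\mathit{KB}),
$$

when both exist and agree. We write $\mathrm E_N^{\vec\tau}$ for the average over the worlds of size $N$ satisfying $\mathit{KB}$.

## 4 Properties of random worlds

### 4.1 Direct inference

We begin with the count. Let $\varphi(\vec x)$ and $\psi_0(\vec x)$ be formulas in $k$ variables, and let $\vec c$ be a $k$-tuple of distinct constants. For given $N$ and $\vec\tau$, sets $A,B\subseteq D^k$, and a tuple $a\in A$, put

$$
S(A,B,a)=\{W:\ W\models\mathit{KB},\ \ \psi_0^W=A,\ \ \varphi^W=B,\ \ \vec c^{\,W}=a\}.
$$

**Lemma 4.1.** *Suppose that $\mathit{KB}\models\psi_0(\vec c)$ and that, for all $N,\vec\tau,A,B$ and all $a,b\in A$, there is an injection from $S(A,B,a)$ into $S(A,B,b)$. Then*

$$
{\Pr}_N^{\vec\tau}(\varphi(\vec c)\mid\mathit{KB})
=\mathrm E_N^{\vec\tau}\bigl[\,\|\varphi(\vec x)\mid\psi_0(\vec x)\|_{\vec x}\,\bigr]
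\tag{1}
$$

*whenever the left-hand side is defined. Hence, if $\mathit{KB}[\vec\tau]\models\|\varphi\mid\psi_0\|_{\vec x}\in[\alpha,\beta]$ for all sufficiently small $\vec\tau$, then $\Pr_\infty(\varphi(\vec c)\mid\mathit{KB})\in[\alpha,\beta]$ if it exists.*

**Proof.** Since $\mathit{KB}\models\psi_0(\vec c)$, each world satisfying $\mathit{KB}$ lies in exactly one set $S(A,B,a)$. It satisfies $\varphi(\vec c)$ exactly when $a\in B$. For fixed $A$ and $B$, the injections show that the $|A|$ sets $S(A,B,a)$ have equal size. So the probability of $\varphi(\vec c)$, given $A$ and $B$, is $|A\cap B|/|A|$. Averaging over $A$ and $B$ gives (1). The last assertion follows because averages and limits of numbers in $[\alpha,\beta]$ remain in $[\alpha,\beta]$. ∎

Direct inference is the case in which only the constants have to move.

**Theorem 4.2** ([BGHK96, Theorem 5.6]). *Let $\mathit{KB}$ be $\psi_0(\vec c)\wedge\mathit{KB}'$, where $\mathit{KB}'$, $\varphi(\vec x)$, and $\psi_0(\vec x)$ contain none of the constants $\vec c$. Then the conclusions of Lemma 4.1 hold.*

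**Proof.** Changing the value of $\vec c$ from $a$ to $b$, and nothing else, maps $S(A,B,a)$ injectively into $S(A,B,b)$. ∎

### 4.2 Specificity and inheritance

We now allow the knowledge base to say more about the individual than $\psi_0(c)$. One hypothesis needs attention first.

The printed statement of [BGHK96, Theorem 5.16] restricts where the symbols of $\varphi$ may occur in $\mathit{KB}$, but says nothing about where they may occur in $\psi_0$. The surrounding text supplies the restriction. The discussion before the theorem takes $\psi_0$ to be one of the classes whose statistics appear in $\mathit{KB}$, and the proof assumes that permuting the symbols of $\varphi$ leaves $\psi_0$ unchanged. Without some such assumption, the statement is false.

**Example 4.3.** Let $\mathit{KB}$ be $\|P(x)\mid x=x\|_x\approx_1 1/3$. Take $\varphi(x)$ to be $P(x)$ and $\psi_0(x)$ to be $P(x)\vee x=c$. Then $\psi_0(c)$ is valid, and $P$ occurs in $\mathit{KB}$ only as the left side of a statistic whose class contains $\psi_0$. For $\tau_1<1/3$, every world of $\mathit{KB}$ has $P^W\neq\emptyset$, so

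$$
\|\varphi\mid\psi_0\|_x\ \ge\ \frac{|P^W|}{|P^W|+1}\ \ge\ \frac12 .
$$

Yet $c$ does not occur in $\mathit{KB}$, so it is uniformly distributed and independent of $P$. Hence $\Pr_\infty(P(c)\mid\mathit{KB})=1/3$. ∎

We therefore include $\psi_0$ in conditions (b) and (c) below. This adds nothing to the printed hypotheses if $\psi_0$ is a class whose statistics appear in $\mathit{KB}$, or if it is any formula without symbols of $\varphi$.

**Theorem 4.4** ([BGHK96, Theorem 5.16], with the condition on $\psi_0$ made explicit). *Let $\mathit{KB}$, $\varphi(x)$, $\psi_0(x)$, and the constant $c$ satisfy the following:*

- *(a) $\mathit{KB}\models\psi_0(c)$;*
- *(b) for each term $\|\varphi(x)\mid\psi(x)\|_x$ occurring in $\mathit{KB}$ or $\psi_0$, either $\mathit{KB}\models\forall x(\psi_0(x)\Rightarrow\psi(x))$ or $\mathit{KB}\models\forall x(\psi_0(x)\Rightarrow\neg\psi(x))$;*
- *(c) outside the left sides of these terms, $\mathit{KB}$ and $\psi_0$ contain no symbol of $\varphi$;*
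- *(d) $c$ is not a symbol of $\varphi$.*

*Then*

$$
{\Pr}_N^{\vec\tau}(\varphi(c)\mid\mathit{KB})=\mathrm E_N^{\vec\tau}\bigl[\,\|\varphi(x)\mid\psi_0(x)\|_x\,\bigr]
$$

*whenever the left-hand side is defined. In particular, if $\mathit{KB}[\vec\tau]\models\|\varphi\mid\psi_0\|_x\in[\alpha,\beta]$ for all sufficiently small $\vec\tau$, then $\Pr_\infty(\varphi(c)\mid\mathit{KB})\in[\alpha,\beta]$ if it exists.*

**Proof.** Fix $N,\vec\tau,A,B$ and $a,b\in A$, and let $\pi$ be the transposition of $a$ and $b$. For $W\in S(A,B,a)$, form $W^\pi$ by exchanging $a$ and $b$ in the interpretation of every symbol that does *not* occur in $\varphi$. Thus $\pi$ is an isomorphism from $W$ to $W^\pi$ for those symbols, while $\varphi$ denotes $B$ in both worlds.

Let $\chi$ be a subformula of $\mathit{KB}$ or $\psi_0$ that does not lie within the left side of a term in (b). We claim that, for every assignment $V$ to the variables,

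$$
(W,V)\models\chi\quad\Longleftrightarrow\quad(W^\pi,\pi\circ V)\models\chi.
\tag{2}
$$

This is the usual induction for isomorphisms, with one extra case. Atomic formulas are preserved because, by (c), they contain no symbol of $\varphi$. Connectives are immediate. Quantifiers, and the counts in proportion terms other than those in (b), are preserved because $\pi$ is a bijection.

The extra case is a term $\|\varphi\mid\psi\|_x$ from (b). By induction, $\psi$ denotes $\pi(\psi^W)$ in $W^\pi$. By (b), the set $\psi^W$ contains both $a$ and $b$ or neither, so $\pi(\psi^W)=\psi^W$. Hence $\varphi$ and $\psi$ each denote the same set in the two worlds, and the term keeps its numerator and denominator. This proves (2).

By (2), the world $W^\pi$ satisfies $\mathit{KB}$, and in it $\psi_0$ denotes $\pi(A)=A$. By (d), the constant $c$ denotes $\pi(a)=b$. So $W^\pi\in S(A,B,b)$. Exchanging $a$ and $b$ again recovers $W$, so the map is injective, and Lemma 4.1 applies. ∎

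The form used in applications follows at once.

**Corollary 4.5.** *Assume (a)–(d), and suppose that $\alpha\preceq_i\|\varphi\mid\psi_0\|_x\preceq_j\beta$ is a conjunct of $\mathit{KB}$. Then $\Pr_\infty(\varphi(c)\mid\mathit{KB})\in[\alpha,\beta]$ if it exists. When $\alpha=\beta$, it exists.*

**Proof.** By Theorem 4.4, $\Pr_N^{\vec\tau}(\varphi(c)\mid\mathit{KB})$ lies in $[\alpha-\tau_i,\beta+\tau_j]$ whenever it is defined. Now take limits. ∎

**Example 4.6.** Suppose $\mathit{KB}$ says that almost all birds fly, that almost no penguins fly, that all penguins are birds, that almost all birds are warm-blooded, and that Tweety is a penguin. Take $\varphi$ to be *Warm-blooded* and $\psi_0$ to be *Bird*. Corollary 4.5 gives degree of belief 1 that Tweety is warm-blooded, as in [BGHK96]. In the proof, Tweety trades name, species, and flying ability with another bird, and the set of warm-blooded animals stays fixed. ∎

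### 4.3 Several individuals

Bacchus et al. observe that the inheritance theorem fails if $c$ is simply replaced by a tuple, since an extra fact such as $c_1=c_2$ cannot be ignored. Our proof points to the obstacle: there may be no suitable permutation taking one tuple of the reference class to another. Here is a setting in which there always is one.

Let $\theta_1(x),\ldots,\theta_m(x)$ be formulas with no symbol of $\varphi(\vec x)$. Call the formulas $\theta_j(x_i)$ and $x_i=x_l$ *basic*. A *complete description* is a conjunction that chooses, for each basic formula, either that formula or its negation.

**Theorem 4.7.** *Suppose that $\psi_0(\vec x)$ is a complete description, that $\mathit{KB}\models\psi_0(\vec c)$, and that $\varphi(\vec x)$ contains none of the constants $\vec c$. Suppose that the symbols of $\varphi$ occur in $\mathit{KB}$ only in left sides of terms $\|\varphi(\vec x)\mid\psi(\vec x)\|_{\vec x}$, with $\psi$ a Boolean combination of basic formulas. Then the conclusions of Lemma 4.1 hold.*

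**Proof.** The argument is given in Appendix A. ∎

For instance, suppose that *Likes* holds for almost all elephant–zookeeper pairs, that no elephant is a zookeeper, and that Clyde is an elephant and Eric a zookeeper. Then Clyde likes Eric with degree of belief 1. This survives the addition of any information that does not mention *Likes* and keeps the knowledge base eventually consistent.

## 5 Problems

### 5.1 Clusters and orbits

The clusters described in Section 2.1 need not be single orbits. Let $\varphi(x)$ be $\exists y\,R(x,y)$, let $\psi_0$ be $Q$, and let $\mathit{KB}$ be

$$
Q(c)\ \wedge\ \|\varphi(x)\mid Q(x)\|_x\preceq_1 1/2 .
$$

Over $\{1,2,3\}$, interpret $Q$ as $\{1,2\}$ and $c$ as $1$. The worlds with $R=\{(1,3)\}$ and with $R=\{(3,1)\}$ both satisfy $\mathit{KB}$. Their relations are isomorphic and agree on $(3,3)$, the only pair lying wholly outside $Q$. So they belong to one cluster, although no permutation of $\{1,2\}$ takes one to the other.

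The original proof can be repaired by splitting its clusters into orbits. Our proof does not meet the issue, because it never needs the worlds in $S(A,B,a)$ to be isomorphic.

### 5.2 Competing reference classes

Condition (b) is used once, to ensure that exchanging $a$ and $b$ fixes each reference class. If some class contains $a$ but not $b$, the exchange may alter its statistics. The separate results of [BGHK96] on competing classes (Theorems 5.23 and 5.26) therefore need further arguments, and we do not reprove them.

## 6 Summary

Under the hypotheses of Theorems 4.2 and 4.4, direct inference and inheritance hold for the same reason. Once the reference class and the queried property are fixed as sets, the individual is equally likely to be any member of the class. For direct inference, this is seen by moving its name. For inheritance, it is seen by moving every symbol outside the queried property. In both cases the probability of the query equals the expected frequency in the class, at every domain size and tolerance for which it is defined.

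## A Proofs of results

**Theorem 4.7.** *Suppose that $\psi_0(\vec x)$ is a complete description, that $\mathit{KB}\models\psi_0(\vec c)$, and that $\varphi(\vec x)$ contains none of the constants $\vec c$. Suppose that the symbols of $\varphi$ occur in $\mathit{KB}$ only in left sides of terms $\|\varphi(\vec x)\mid\psi(\vec x)\|_{\vec x}$, with $\psi$ a Boolean combination of basic formulas. Then the conclusions of Lemma 4.1 hold.*

**Proof.** Fix $N,\vec\tau,A,B$ and tuples $a,b\in A$. Consider a list $T=(T_1,\ldots,T_m)$ that occurs as $(\theta_1^W,\ldots,\theta_m^W)$ for some $W\in S(A,B,a)$.

The tuples $a$ and $b$ satisfy the same complete description in $W$. So $a_i=a_l$ exactly when $b_i=b_l$, and $a_i\in T_j$ exactly when $b_i\in T_j$. Hence $a_i\mapsto b_i$ is a well-defined injection that keeps each element in its cell of the partition generated by $T_1,\ldots,T_m$. Extend it within each cell to a permutation $\pi$ of $D$, making one choice for each list $T$.

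For $W\in S(A,B,a)$ with list $T$, form $W^\pi$ by transporting along $\pi$ the interpretation of every symbol outside $\varphi$. In $W^\pi$, the formula $\theta_j$ denotes $\pi(T_j)=T_j$. Every Boolean combination of basic formulas, including $\psi_0$, therefore denotes the same set in the two worlds, and so does $\varphi$. Thus each term $\|\varphi\mid\psi\|_{\vec x}$ in the hypothesis keeps its numerator and denominator.

The other cases of the induction for (2) use only that $\pi$ is an isomorphism for the symbols outside $\varphi$, so $W^\pi\models\mathit{KB}$. Since $\vec c$ now denotes $b$, we have $W^\pi\in S(A,B,b)$. Finally, $W^\pi$ determines $T$, hence $\pi$, and hence $W$. The map is injective, and Lemma 4.1 applies. ∎
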